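\documentclass[final,3p,fleqn,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{dfn}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\UE}[1]{#1^{\mathrm{UE}}}
\newcommand{\ClN}{\mathcal{N}}
\newcommand{\ClK}{\mathcal{K}}
\newcommand{\ClT}{\mathcal{T}}
\newcommand{\omu}{\overline{\mu}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\begin{frontmatter}
\title{A short proof of the queue replacement principle\\ for corridor problems with heterogeneous commuters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper revisits the morning commute on a corridor with several bottlenecks and commuters who value schedule delay differently.
Sakai, Akamatsu and Satsukawa proved a queue replacement principle (QRP) for this model: under a bound on the slope of the schedule delay cost, the prices of the dynamic system optimum (DSO) are the queueing delays of a dynamic user equilibrium (DUE).
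Their proof first solves the DSO problem by sorting, decomposition and optimal transport.
We give a proof that does not solve it.
Complementary slackness shows that the optimal prices depend on time only through the schedule delay cost, and the optimal flows can be chosen to do the same.
Rescaling these flows then gives the equilibrium.
The proof uses one elementary lemma, keeps the original slope condition, and needs no assumption on the shape of the optimal arrival windows.
The known closed-form solutions follow as a corollary.
\end{abstract}
\end{frontmatter}

\section{Introduction}

\subsection{Background}
In the bottleneck model of \citet{Vickrey1969}, commuters trade time in a queue against the cost of arriving early or late.
A toll equal to the equilibrium queueing delay removes the queue and leaves each trip cost unchanged.
Read in reverse, this fact computes a dynamic user equilibrium (DUE) from the multipliers of a linear program, the dynamic system optimal (DSO) problem \citep{Iryo2007,Akamatsu2021}.
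The equality of optimal prices and equilibrium delays is called the queue replacement principle (QRP).

With several bottlenecks in series, prices cannot simply be relabeled as delays.
A growing queue spreads out the vehicles that pass through it, and a shrinking queue bunches them.
Seen from the destination, each queue therefore changes the capacity of every bottleneck behind it.
The flows must be adjusted to these capacities, while staying nonnegative and carrying the same number of commuters of each kind.
\citet[Theorem~4.1]{Sakai2022} showed that this can be done when commuters differ in their value of schedule delay, provided that the schedule delay cost is not too steep.

\subsection{Purpose}
Our purpose is to prove that theorem by a shorter route, in two parts.
Let $c(t)$ be the base schedule delay cost of arriving at time $t$.
In part (I), we show from the optimality conditions that the DSO prices and flows may be taken to be functions of $c(t)$.
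In part (II), we add to each DSO flow a correction of the form $G(c(t))\,\dot c(t)$ that matches the changed capacities.
The slope condition keeps the corrected flow nonnegative.
The correction has integral zero, because $c$ falls and then rises through the same values.
Neither part requires knowing who travels when.

\subsection{Literature review}
The equilibrium with two bottlenecks in series goes back to \citet{Kuwahara1990}.
\citet{Akamatsu2015} formulated the general corridor as a complementarity problem indexed by the arrival time at the destination, and \citet{Fu2022} proved the QRP in that formulation for identical commuters.

The closest work is \citet{Sakai2022}.
They assume that the commuters of each origin arrive in one interval, which coincides with the period in which the adjacent bottleneck is priced (their Assumption~3.1).
They show that these intervals are nested and split the DSO problem into single-bottleneck problems.
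They solve these with the optimal transport results of \citet{Akamatsu2021}, and check the DUE conditions on the resulting formulas.
This route passes through ten lemmas.

Two later studies extend the QRP in other directions.
\citet{Sakai2025} allow route choice for identical users, and their closed-form construction retains an assumption linking positive flows to positive prices.
\citet{Sakai2026} treat distributed preferred arrival times and residential choice by decomposition and optimal transport, assuming that each bottleneck is priced at some time.
Neither model has groups that share a preferred arrival time and differ in the value of schedule delay.\footnote{This comparison rests on the models, hypotheses and outlines of the two preprints, and not on their complete proofs.}

Several of our ingredients are borrowed.
Describing a delay pattern as an upper envelope of isocost curves is standard for one bottleneck \citep[see][]{Newell1987,Lindsey2004}.
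Our rescaling extends the flow formula of \citet{Fu2022} and \citet{Sakai2022} to unsaturated bottlenecks, and we claim no priority for it.
\citet{Sakai2022} also noticed, after solving the DSO problem, that equal schedule delay costs give equal prices, and used this to conserve demand.
Our positivity estimate is a condensed form of theirs.
The present paper adds the following.
\begin{description}
\item[(1) A proof that does not solve the DSO problem.]
The symmetry of prices is obtained first, directly from complementary slackness, and is passed on to the flows.
It replaces the nesting, decomposition, submodularity and optimal transport arguments.
\item[(2) Removal of the assumption on arrival windows.]
The QRP holds under the same slope condition even if some bottlenecks are never priced, or the windows are disconnected or not nested.
\end{description}

\subsection{Structure of this paper}
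Section~\ref{sec:model} sets out the model.
Section~\ref{sec:DSO} carries out part (I).
Section~\ref{sec:DUE} carries out part (II) and recovers the closed-form solutions.
Section~\ref{sec:conclusion} concludes.
Proofs are collected in the appendix, where \ref{app:lem} and \ref{app:thm} form the entire proof of the theorem.

\section{Model settings}\label{sec:model}

\subsection{Networks and commuters}
The model is that of \citet{Sakai2022}.
Origins $i\in\ClN=\{1,\dots,N\}$ lie along a road leading to the destination $0$.
A commuter from origin $i$ passes bottlenecks $i,i-1,\dots,1$ and has free-flow travel time $d_i\ge0$.
Bottleneck $i$ is a first-in-first-out point queue with capacity $\mu_i>0$.
We put $\mu_{N+1}=0$ and $\omu_i=\mu_i-\mu_{i+1}$.

Origin $i$ has a mass $Q_{i,k}\ge0$ of commuters of group $k\in\ClK=\{1,\dots,K\}$.
They reach the destination during $\ClT=[t_0,t_1]$, where $t_0<0<t_1$, and all prefer to arrive at time $0$.
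Arrival at time $t$ costs a member of group $k$ the amount $\beta^k c(t)$, measured in units of travel time, where
\[
1=\beta^{\max}=\beta^1>\dots>\beta^K=\beta^{\min}>0 .
\]
The function $c$ is continuous, strictly decreasing on $[t_0,0]$ and strictly increasing on $[0,t_1]$, with $c(0)=0$.
It is differentiable outside a finite set, and its derivative satisfies $\dot c>-1$.
Such a function is absolutely continuous.
Because flows are densities and $c$ may have kinks, relations between functions of time are understood almost everywhere.

\subsection{Formulation in a Lagrangian-like coordinate system}
All variables are indexed by the arrival time $t$ at the destination.
Let $q_{i,k}(t)$ be the arrival rate of group $k$ from origin $i$.
The flow from origin $i$ and the flow through bottleneck $i$ are
\[
q_i=\sum_{k\in\ClK}q_{i,k},\qquad y_i=\sum_{j\ge i}q_j,\qquad y_{N+1}=0 .
\]
Let $w_i(t)$ be the queueing delay at bottleneck $i$, and put $W_i=\sum_{j\le i}w_j$ and $W_0=0$.
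The time $\sigma_i(t)$ of leaving bottleneck $i$ differs from $t-W_{i-1}(t)$ by a constant.
Hence
\begin{equation}\label{eq:sigma}
\dot\sigma_i=1-\dot W_{i-1},
\end{equation}
a notation that we also use for $i=N+1$.
Bottleneck $i$ discharges at rate $y_i/\dot\sigma_i$, so its capacity as seen from the destination is $\mu_i\dot\sigma_i$.

\section{Dynamic system optimal problem}\label{sec:DSO}

\subsection{Formulation of the DSO problem}
The DSO problem asks for the cheapest flow that causes no queue:
\[
\text{[DSO]}\qquad
\min_{q\ge0}\ \sum_{i,k}\int_{\ClT}(\beta^kc+d_i)\,q_{i,k}\dd t
\quad\text{s.t.}\quad y_i\le\mu_i,\quad \int_{\ClT}q_{i,k}\dd t=Q_{i,k}.
\]
The multipliers of the two constraints are the optimal price $p_i(t)$ and the commuting cost $\rho_{i,k}$.
With $P_i=\sum_{j\le i}p_j$ and $P_0=0$, the optimality conditions are, for all $i$ and $k$,
\begin{align}
&0\le q_{i,k}\ \perp\ \beta^kc+P_i+d_i-\rho_{i,k}\ge0, \label{eq:O1}\\
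&0\le p_i\ \perp\ \mu_i-y_i\ge0, \label{eq:O2}\\
&\int_{\ClT}q_{i,k}\dd t=Q_{i,k},\qquad \rho_{i,k}\ge0. \label{eq:O3}
\end{align}
Here $u\perp v$ means $uv=0$.

As usual, the period $\ClT$ is taken long enough not to constrain anyone.
We use this convention only in the form
\begin{equation}\label{eq:H}
\rho_{i,k}\le \beta^kc^{*}+d_i\quad\text{for all }i,k,\qquad\text{where } c^{*}=\min\{c(t_0),c(t_1)\}.
\end{equation}
That is, nobody would gain from an unpriced trip at either end of $\ClT$.\footnote{If nobody arrives near the ends of $\ClT$, the prices vanish there by \eqref{eq:O2}, and \eqref{eq:H} follows from \eqref{eq:O1}. The convention is implicit in \citet{Sakai2022}: their arrival windows lie in $\ClT$ and have equal schedule delay costs and zero prices at their two ends, so their solution satisfies \eqref{eq:H}.}
A \emph{DSO state} is a triple $(q,p,\rho)$ satisfying \eqref{eq:O1}--\eqref{eq:H}.
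From now on, flows, prices and costs without a superscript belong to a DSO state.

The QRP is a statement about given optimal prices, so their existence plays no part in its proof.
We record it for completeness.

\begin{pro}[Existence of a DSO state]\label{pro:exist}
Suppose that $\omu_i>0$ for all $i$ and that the interval $\{t\in\ClT: c(t)\le c^*\}$ is longer than $\sum_{i,k}Q_{i,k}/\mu_N$.
Then a DSO state exists.
\end{pro}

\subsection{DSO price and flow patterns}
When the base schedule delay cost is $x$, the most that group $k$ from origin $i$ will pay in tolls is
\[
\ell_{i,k}(x)=\rho_{i,k}-d_i-\beta^kx .
\]
Define the upper envelopes of these lines, for $x\in\mathbb{R}$, by
\begin{equation}\label{eq:F}
F_0=0,\qquad F_i=\max\{F_{i-1},\ell_{i,1},\dots,\ell_{i,K}\},
\end{equation}
and put $b_i(t)=-F_i'(c(t))$.
Each $F_i$ has finitely many kinks and $c$ takes each value at most twice, so $b_i$ is defined outside a finite set.
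The next lemma contains all that we need to know about the optimum.

\begin{lem}[Dependence on the schedule delay cost alone]\label{lem:main}
Suppose that $\omu_i>0$ for all $i$, and let $(q,p,\rho)$ be a DSO state.

\noindent
(a) We have $P_i(t)=F_i(c(t))$ and $0\le b_i\le\beta^{\max}$.
Where $p_i=0$, we have $b_i=b_{i-1}$.
Where $p_i>0$, we have $b_i\ge\beta^{\min}$ and $q_i\ge\omu_i$.

\noindent
(b) There is a DSO state with the same $p$ and $\rho$ in which every $q_{i,k}(t)$ is a bounded Borel function of $c(t)$.
\end{lem}

\noindent
We call a state as in (b) \emph{symmetric}.
In such a state, an early and a late time with the same schedule delay cost have the same prices and the same flows.
The function $c$ itself need not be even.

\section{Queue replacement principle and the dynamic user equilibrium problem}\label{sec:DUE}

\subsection{Formulation of the DUE problem}
A \emph{DUE state} is a triple $(\UE q,w,\UE\rho)$, with $w$ absolutely continuous, such that for all $i$ and $k$,
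\begin{align}
&0\le \UE q_{i,k}\ \perp\ \beta^kc+W_i+d_i-\UE\rho_{i,k}\ge0, \label{eq:E1}\\
&0\le w_i\ \perp\ \mu_i\dot\sigma_i-\UE y_i\ge0, \label{eq:E2}\\
&\int_{\ClT}\UE q_{i,k}\dd t=Q_{i,k},\qquad \UE\rho_{i,k}\ge0, \label{eq:E3}\\
&1-\dot W_i>0. \label{eq:E4}
\end{align}
These are the departure time choice, queueing, demand conservation and consistency conditions of [DUE-LCP] in \citet{Sakai2022}.
The first three differ from \eqref{eq:O1}--\eqref{eq:O3} only by the factor $\dot\sigma_i$.

\subsection{Queue replacement principle and the DUE solution}
\begin{dfn}[QRP; \citealp{Sakai2022}]
The QRP holds for a DSO state $(q,p,\rho)$ if some DUE state has $w_i=p_i$ for every $i\in\ClN$.
\end{dfn}

Queues multiply the capacity of bottleneck $i$ by $\dot\sigma_i$, so we multiply its flow $y_i$ by the same factor.
If $w=p$, Lemma~\ref{lem:main} gives $\dot\sigma_i=1+b_{i-1}\dot c$.
The flow $q_i=y_i-y_{i+1}$ from origin $i$ must then change by $(y_ib_{i-1}-y_{i+1}b_i)\,\dot c$.
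We share this change among the groups in proportion to their DSO flows.
This yields the following theorem and proposition.

\begin{thm}[Sufficient condition for the QRP]\label{thm:QRP}
Suppose that
\begin{equation}\label{eq:QRP}
\max\left\{-1,\ -\frac{\mu_i-\mu_{i+1}}{\mu_i\beta^{\max}-\mu_{i+1}\beta^{\min}}\right\}
<\dot c(t)<\frac{\mu_i-\mu_{i+1}}{\beta^{\max}\mu_{i+1}}
\qquad \forall i\in\ClN\setminus\{N\},\quad t\in\ClT .
\end{equation}
Then the QRP holds for every DSO state.
\end{thm}

\begin{pro}[Solution to the DUE problem]\label{pro:DUE}
Suppose that \eqref{eq:QRP} holds, and let $(q,p,\rho)$ be a symmetric DSO state.
Then a DUE state is given by $w=p$, $\UE\rho=\rho$ and
\begin{equation}\label{eq:flow}
\UE q_{i,k}=(1+h_i\dot c)\,q_{i,k},\qquad
h_i=\begin{dcases}
\frac{y_ib_{i-1}-y_{i+1}b_i}{q_i}&\text{if }p_i>0,\\
b_i&\text{if }p_i=0.
\end{dcases}
\end{equation}
Moreover, $1+h_i\dot c>0$ for all $i$.
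\end{pro}

\noindent
Condition \eqref{eq:QRP} is exactly that of \citet[Theorem~4.1]{Sakai2022}.
Their Assumption~3.1 is not required.

\subsection{Comparison between the DUE and DSO solutions}
By Proposition~\ref{pro:DUE}, each group from each origin has the same commuting cost and the same set of arrival times in the two states.
Only its arrival rate changes.

The closed forms of \citet[Propositions~3.1 and~4.1]{Sakai2022} can be read off the envelopes.
Let $\Gamma(T)$ be the interval of length $T$ whose two ends have the same cost $\overline c(T)$, with $\Gamma(0)=\{0\}$.
Put $T_{i,k}=\sum_{l\le k}Q_{i,l}/\omu_i$ and $\overline\beta^k=\beta^k-\beta^{k+1}$, where $T_{i,0}=0$ and $\beta^{K+1}=0$.

\begin{cor}[Closed-form solutions]\label{cor:closed}
Suppose that \eqref{eq:QRP} holds and all $Q_{i,k}$ are positive.
Consider a DSO state in which $q_i>0$ implies $p_i>0$, as in Assumption~3.1 of \citet{Sakai2022}.
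Then
\[
P_i(t)=\sum_{l\in\ClK}\overline\beta^l\max\{0,\ \overline c(T_{i,l})-c(t)\},\qquad
\rho_{i,k}=d_i+\sum_{l\ge k}\overline\beta^l\,\overline c(T_{i,l}).
\]
On $\Gamma(T_{i,k})\setminus\Gamma(T_{i,k-1})$, we have $q_{i,k}=\omu_i$ and $\UE q_{i,k}=\mu_i\dot\sigma_i-\mu_{i+1}\dot\sigma_{i+1}$.
Both flows vanish elsewhere.
\end{cor}

The theorem also covers patterns that these formulas do not describe.
For example, take $N=K=2$, $(\mu_1,\mu_2)=(2,1)$, $(\beta^1,\beta^2)=(1,1/2)$, and $c(t)=|t|/2$ on $[-6,6]$.
Condition \eqref{eq:QRP} reads $-2/3<\dot c<1$ and is satisfied.
Let $Q_{1,1}=6$ and $Q_{2,2}=4$ be the only positive demands.
Substitution verifies the states in Table~\ref{tab:example}, with $\rho_{1,1}=d_1+1$, $\rho_{2,2}=d_2+3/4$, and zero multipliers for the empty groups.
The arrival window of origin $2$ consists of two intervals and does not contain that of origin $1$.
Both bottlenecks are priced at some time, so merging never-priced bottlenecks, as in \citet{Fu2022}, does not remove this case.

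\begin{table}[ht]
\centering
\caption{A corridor with a disconnected arrival window. Prices and flows vanish for $|t|>3$.}
\label{tab:example}
\begin{tabular}{c|cc|cc|cc}
\hline
 & $p_1=w_1$ & $p_2=w_2$ & $q_{1,1}$ & $q_{2,2}$ & $\UE q_{1,1}$ & $\UE q_{2,2}$\\
\hline
$|t|<1$   & $1-|t|/2$ & $0$         & $2$ & $0$ & $2$        & $0$\\
$1<|t|<2$ & $1-|t|/2$ & $(|t|-1)/4$ & $1$ & $1$ & $1-\dot c$ & $1+\dot c$\\
$2<|t|<3$ & $0$       & $(3-|t|)/4$ & $0$ & $1$ & $0$        & $1$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}
We proved the QRP for a corridor with heterogeneous values of schedule delay without computing the system optimum.
The optimum can be taken to depend on time only through $c(t)$.
Whatever the queues add to a group's arrivals at one level of $c$ before the preferred time, they therefore remove at the same level after it.
Sorting properties describe the solution in special cases, but the principle does not depend on them.

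The argument does rely on all schedule delay costs being multiples of one function.
It does not cover groups with different preferred times, or with different ratios of early to late penalties.
Nor does it describe the equilibrium when the rescaled flow becomes negative.

\appendix

\section{List of notations}
\noindent
\begin{tabular}{ll}
\hline
$\mu_i$, $\omu_i$, $d_i$ & Capacity, capacity difference $\mu_i-\mu_{i+1}$, free-flow travel time\\
$Q_{i,k}$, $\rho_{i,k}$ & Demand and commuting cost of group $k$ from origin $i$\\
$\beta^kc(t)$, $c^*$ & Schedule delay cost, smaller of the values of $c$ at the ends of $\ClT$\\
$q_{i,k}$, $q_i$, $y_i$ & Flow of one group, flow from origin $i$, flow through bottleneck $i$\\
$p_i$, $P_i$ & Price at bottleneck $i$, total price from origin $i$\\
$w_i$, $W_i$, $\sigma_i$ & Delay at bottleneck $i$, total delay from origin $i$, time of leaving bottleneck $i$\\
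$\ell_{i,k}$, $F_i$, $b_i$ & Isocost line, envelope \eqref{eq:F}, steepness of the envelope at $c(t)$\\
$h_i$ & Coefficient of the flow correction \eqref{eq:flow}\\
\hline
\end{tabular}

\section{Proofs of propositions}

\subsection{Proof of Lemma~\ref{lem:main}}\label{app:lem}
(a) By \eqref{eq:O1} and $p_i\ge0$,
\[
P_i\ge\max\{P_{i-1},\ell_{i,1}(c),\dots,\ell_{i,K}(c)\}.
\]
If $p_i=0$, equality holds because $P_i=P_{i-1}$.
If $p_i>0$, then \eqref{eq:O2} gives $q_i=\mu_i-y_{i+1}\ge\omu_i>0$.
Some $q_{i,k}$ is then positive, so $P_i=\ell_{i,k}(c)$ by \eqref{eq:O1}, and equality holds again.
By induction, $P_i=F_i(c)$.

Every slope of $F_i$ is $0$ or one of the $-\beta^k$, so $0\le b_i\le\beta^{\max}$.
If $p_i(t)=0$, the nonnegative function $F_i-F_{i-1}$ attains its minimum at $c(t)$, so $b_i=b_{i-1}$.
If $p_i(t)>0$, then $F_i(c(t))>0$, so the slope there is one of the $-\beta^k$, and $b_i\ge\beta^{\min}$.

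(b) Average the flows over times with the same schedule delay cost.
Precisely, give $\ClT$ the uniform probability measure and replace $q_{i,k}$ by its conditional expectation $\mathbb{E}[q_{i,k}\mid c]$, a Borel function of $c$ with values in $[0,\mu_i]$.
This operation is linear and preserves inequalities and integrals, so the constraints of [DSO] still hold.
By (a), each of the vanishing products in \eqref{eq:O1} and \eqref{eq:O2} has the form $f(c)\,u$, where $f$ is continuous and $u$ is $q_{i,k}$ or $\mu_i-y_i$.
It still vanishes after the replacement, since $f(c)\,\mathbb{E}[u\mid c]=\mathbb{E}[f(c)\,u\mid c]=0$.
\qed

\subsection{Proofs of Theorem~\ref{thm:QRP} and Proposition~\ref{pro:DUE}}\label{app:thm}
Since $\dot c\ge0$ for $t>0$, the upper bound in \eqref{eq:QRP} gives $\omu_i>0$ for $i<N$, and $\omu_N=\mu_N>0$.
Thus Lemma~\ref{lem:main} applies.
By part (b), it suffices to prove the proposition.
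Take $W_i=F_i(c)=P_i$, which is absolutely continuous, and define $\UE q$ by \eqref{eq:flow}.
We check the four DUE conditions, using part (a) throughout.

\medskip\noindent
\emph{Consistency.}
Since $0\le b_i\le1$ and $\dot c>-1$,
\[
\dot\sigma_{i+1}=1-\dot W_i=1+b_i\dot c>0\qquad(0\le i\le N).
\]
This is \eqref{eq:E4}.

\medskip\noindent
\emph{Queueing.}
In both cases of \eqref{eq:flow} we have $h_iq_i=y_ib_{i-1}-y_{i+1}b_i$, because $b_i=b_{i-1}$ where $p_i=0$.
Hence
\begin{equation}\label{eq:tele}
\UE q_i=(1+h_i\dot c)\,q_i=y_i\dot\sigma_i-y_{i+1}\dot\sigma_{i+1}.
\end{equation}
Summing over the origins $i,\dots,N$ gives $\UE y_i=y_i\dot\sigma_i$.
So $\mu_i\dot\sigma_i-\UE y_i=(\mu_i-y_i)\dot\sigma_i$, and \eqref{eq:E2} follows from \eqref{eq:O2}.

\medskip\noindent
\emph{Departure time choice.}
Condition \eqref{eq:E1} follows from \eqref{eq:O1} once we show that $1+h_i\dot c>0$.
Where $p_i=0$, this factor is $\dot\sigma_{i+1}>0$.
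Where $p_i>0$, we have $q_i>0$, $y_i=\mu_i$ and $y_{i+1}\le\mu_{i+1}$, so \eqref{eq:tele} gives
\[
(1+h_i\dot c)\,q_i\ \ge\ \mu_i\dot\sigma_i-\mu_{i+1}\dot\sigma_{i+1}
=\omu_i+\gamma\dot c,\qquad \gamma=\mu_ib_{i-1}-\mu_{i+1}b_i .
\]
For $i=N$, the right side is $\mu_N\dot\sigma_N>0$.
For $i<N$, the bounds on $b_{i-1}$ and $b_i$ give
\[
-\mu_{i+1}\beta^{\max}\ \le\ \gamma\ \le\ \mu_i\beta^{\max}-\mu_{i+1}\beta^{\min}.
\]
By \eqref{eq:QRP}, the expression $\omu_i+\gamma\dot c$ is positive at both ends of this range.
It is affine in $\gamma$, so it is positive throughout.

\medskip\noindent
\emph{Demand conservation.}
The state is symmetric, and $q_i\ge\omu_i$ where $p_i>0$.
Therefore $h_iq_{i,k}=G(c)$ for a bounded Borel function $G$.
By \eqref{eq:H}, every $F_j$ vanishes on $[c^*,\infty)$.
Thus $h_i=0$ where $c>c^*$, and we may take $G=0$ on $(c^*,\infty)$.
Substituting $x=c(t)$ on each side of $t=0$, we obtain
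\[
\int_{\ClT}\bigl(\UE q_{i,k}-q_{i,k}\bigr)\dd t
=\int_{t_0}^{t_1}G(c(t))\,\dot c(t)\dd t
=\int_{c(t_0)}^{c(t_1)}G(x)\dd x=0,
\]
since both limits of the last integral are at least $c^*$.
So \eqref{eq:E3} follows from \eqref{eq:O3}.
\qed

\subsection{Proof of Corollary~\ref{cor:closed}}
Let $i\ge2$.
At a time when $q_{i,k}>0$, we have $\ell_{i,k}(c)=P_i>P_{i-1}\ge\ell_{i-1,k}(c)$.
The two lines are parallel, so $\ell_{i,k}>\ell_{i-1,k}$ everywhere.
It follows, for every $i\ge1$, that $F_i=\max\{0,\ell_{i,1},\dots,\ell_{i,K}\}$, and that $P_i>0$ implies $p_j>0$ for all $j\ge i$.
Where $P_i>0$, we therefore have $y_i=\mu_i$, $y_{i+1}=\mu_{i+1}$ and $q_i=\omu_i$.
Elsewhere $p_i=0$, and so $q_i=0$.

Fix $i$.
By \eqref{eq:O1}, the flow $q_i(t)$ belongs to the group whose line is highest at $c(t)$, and this group is unique outside a finite set of times.
Every group has positive demand, and an upper envelope meets its lines in order of increasing slope.
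Hence there are $0=x_0<x_1<\dots<x_K$ with $F_i=\ell_{i,k}$ on $[x_{k-1},x_k]$ and $F_i=0$ beyond $x_K$.
By \eqref{eq:H}, $x_K\le c^*$.
Groups $1,\dots,k$ fill the interval $\{t:c(t)\le x_k\}$ at rate $\omu_i$.
This interval is therefore $\Gamma(T_{i,k})$, and $x_k=\overline c(T_{i,k})$.

The slope of $F_i$ rises by $\overline\beta^l$ at $x_l$, so $F_i(x)=\sum_l\overline\beta^l\max\{0,x_l-x\}$ for $x\ge0$.
This gives $P_i$, and comparison with $\ell_{i,k}$ on $[x_{k-1},x_k]$ gives $\rho_{i,k}$.
The state is symmetric, and \eqref{eq:tele} gives $\UE q_{i,k}$.
\qed

\subsection{Proof of Proposition~\ref{pro:exist}}
Pairs $(i,k)$ with $Q_{i,k}=0$ can be given $q_{i,k}=0$ and $\rho_{i,k}=0$, so we leave them out.
Let $X$ be the set of flows $q\ge0$ with $y_i\le\mu_i$ for all $i$.
It is bounded, closed and convex in $L^2$, and hence weakly compact.
Constant flows are feasible for all demands near $Q$.
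Thus [DSO] has a minimizer $q^\circ$, and its optimal value is a convex function of the demands that is finite near $Q$.
Let $\rho$ be a subgradient of this function at $Q$.
By the subgradient inequality, $q^\circ$ maximizes $\int_{\ClT}\sum_{i,k}\ell_{i,k}(c)\,q_{i,k}\dd t$ over $X$.

Define $P_i=F_i(c)$ by \eqref{eq:F}, and $p_i=P_i-P_{i-1}\ge0$.
Every $q\in X$ satisfies
\[
\sum_{i,k}\ell_{i,k}(c)\,q_{i,k}\ \le\ \sum_iP_iq_i=\sum_ip_iy_i\ \le\ \sum_ip_i\mu_i=\sum_i\omu_iP_i .
\]
The bound is attained as follows.
For each $i$ with $P_i(t)>0$, add the rate $\omu_i$ to the lexicographically first pair $(j,k)$ with $j\le i$ and $\ell_{j,k}(c(t))=P_i(t)$.
This flow lies in $X$, because bottleneck $m$ carries at most $\sum_{i\ge m}\omu_i=\mu_m$.
The maximizer $q^\circ$ must therefore make both inequalities tight.
This gives \eqref{eq:O1} and \eqref{eq:O2}, and \eqref{eq:O1} with $Q_{i,k}>0$ gives $\rho_{i,k}\ge0$.

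Finally, if \eqref{eq:H} failed, then $P_N>0$ on $\{t:c(t)\le c^*\}$.
At each such time some bottleneck would be saturated, so that $y_1\ge\mu_N$.
The arrivals on this interval would then exceed the total demand.
\qed

\end{document}
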